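# Pooling Demonstrations from Strategic Principals

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-principal assistance game, $N$ humans demonstrate to a robot, and each cares about their own demonstration as well as the robot's later behavior. When transitions are random, a trajectory reveals little of the policy behind it, so the robot needs data from many people. We ask whether it can pool these data while every human keeps an exactly dominant strategy. We study finite world models with state set $S$, horizon $T$, returns in $[0,1]$ and one trajectory per human, and we measure regret when all humans share a reward.

If the robot knows the transition probabilities, pooling is possible, with regret $O(T\sqrt{|S|/N})$. This is optimal in the worst case for bounded horizons, any fixed demonstration weight in $(0,1)$, and $\log N\lesssim |S|\le N$. Without incentives the rate is $|S|/N$. Knowledge of the dynamics cannot be dropped. We give a world model of horizon three and a family of rewards on which any mechanism that keeps dominant strategies under small changes of the dynamics does, on average, barely better than random play, for every $N$.

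## 1 Introduction

Fickinger et al. (2020a) extended assistance games (Hadfield-Menell et al., 2016) to a robot that serves several humans. In their apprenticeship model, each human collects reward while demonstrating and again when the robot is deployed. They call a mechanism *straightforward* if every human has a dominant strategy, and they show that a mechanism built on maximum entropy inverse reinforcement learning is not.

Their robot is introduced as a learner that sees trajectories, but their impossibility theorems let it see the humans' policies. With access to policies, one simple task has a simple solution. A robot that copies a random human is straightforward, and it is optimal whenever the humans agree.

With access only to trajectories, this solution fails. One demonstration says nothing about the states it did not visit, so the robot has to piece its policy together from many humans. This couples their incentives. Whether a human wants to lead the robot down some path now depends on what other people will teach it to do at the end of that path.

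This paper asks: *can a straightforward robot learn more from many demonstrators than from one, and at what rate?*

We first prove two limits, both for every weight $\alpha\in(0,1)$ on the demonstration. In the worst case, straightforwardness slows the learning rate from $|S|/N$ to $\sqrt{|S|/N}$ when $\log N\lesssim|S|\le N$ (Theorem 1). If it must also survive small errors in the transition probabilities, the regret need not tend to zero at all (Theorem 2).

We then build a straightforward mechanism for every known finite world model. It attains the square-root rate for bounded horizons (Theorem 3). Its dominant strategies are nearly honest, and they can be made exactly honest for large $N$ at a cost that depends on the world model (Theorem 4).

### 1.1 Related Work

**Strategic Value Alignment.** Fickinger et al. (2020a,b) obtain dominant strategies when the demonstration weight is large compared with the inverse of the reward gaps. We assume no gap. Kleine Buening et al. (2025) study strategic preference labels in MDPs. Under coverage and domain assumptions their method is approximately strategyproof, with an error that vanishes as the sample of *each* labeler grows. Wojtowicz et al. (2026) obtain exact strategyproofness from random dictatorships and voting by issues, for separate binary queries, and they set estimation aside. Our mechanism is exactly straightforward in a sequential problem with one sample per human.

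**Imitation Learning.** Rajaraman et al. (2020) show that the minimax rate for imitating a deterministic, non-strategic expert is $\Theta(|S|/N)$ at bounded horizon, whether or not the dynamics are known. Incentives change this rate, and they make knowledge of the dynamics decisive.

**Social Choice.** Gibbard (1978) decomposes straightforward game forms into unilateral and two-outcome parts. Barberà et al. (1998) study related decompositions for expected-utility maximizers. Our Lemma 2 is in this tradition, but it allows payoff-relevant demonstrations and is proved directly. Lemma 1 is an instance of the principle that few players can be pivotal (Al-Najjar and Smorodinsky, 2000). Theorem 2 uses Markov's polynomial inequality in the manner of Nisan and Szegedy (1994).

**Mechanism Design.** Our first weighting rule borrows from contention resolution (Chekuri et al., 2014) and from the device of making selection probabilities exactly equal (Alaei, 2014). Dughmi et al. (2017) obtain exact incentives from samples in a setting with payments. Our default policy is chosen by an optimal-design argument in the style of Kiefer and Wolfowitz (1960).

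## 2 Impossibility Results for Pooling Demonstrations

### 2.1 Apprenticeship Learning from Sampled Trajectories

A *world model* $\langle S,A,P,\mu_0,T\rangle$ has finite state and action sets, a transition function, an initial distribution and a horizon $T\ge2$. A trajectory is a sequence $(s_1,a_1,\dots,a_{T-1},s_T)$. A *reward* is a function $R:S\to\mathbb R$ under which every possible trajectory has return in $[0,1]$. Policies may be randomized and history-dependent, and $V^\pi(R)$ is the expected return of $\pi$.

The game proceeds as follows:

- Each human $h$ knows the world model and a private reward $R_h$, and chooses a policy $\pi_h$.
- Each policy is run once, independently, giving a trajectory $\xi^h$.
- A possibly randomized *mechanism* maps $(\xi^1,\dots,\xi^N)$ to the robot's policy $\hat\pi$.

There are no other messages and no payments. Following Fickinger et al. (2020a), human $h$ receives
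$$U_h=\alpha V^{\pi_h}(R_h)+(1-\alpha)\,\mathbb E\,V^{\hat\pi}(R_h).$$
Throughout, $\alpha\in(0,1)$ and $\lambda=\alpha/(1-\alpha)$.

**Definition 1 (Straightforward mechanism).** A policy is *dominant* for $h$ and $R_h$ if it maximizes $U_h$ against all policies of the others. A mechanism is *straightforward* if every human has a dominant policy for every reward.

A dominant policy need not be optimal for $R_h$. The definition therefore allows humans to teach, or to encode information in their actions.

**Definition 2 (Consensus regret).** Suppose all humans have reward $R$ and play dominant policies. The *regret at $R$* is $\max_\pi V^\pi(R)-\mathbb E\,V^{\hat\pi}(R)$. The *consensus regret* is its supremum over $R$.

All our bounds hold however ties between dominant policies are broken. A lower bound on consensus regret is also a lower bound on the worst-case loss in average welfare.

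A *node* is a pair $x=(t,s)$ with $t<T$ that some policy reaches with positive probability. Let $n\le|S|T$ be the number of nodes, and let $d^\pi(x)$ be the probability that $\pi$ visits $x$.

**Example 1 (Behavior cloning).** Suppose the humans ignore incentives and all run the same deterministic optimal Markov policy $\pi$. A robot that copies the demonstrated actions can lose only by reaching a node that nobody visited. Its regret is at most $\sum_x d^\pi(x)(1-d^\pi(x))^N\le n/N$ (cf. Rajaraman et al., 2020).

**Example 2 (Fork).** Let $q$ be a positive probability vector on a finite set $I$. The *fork* has actions $\{+,-\}$ and horizon 3. From the initial state, action $-$ leads to a state $*$, and action $+$ leads to state $i\in I$ with probability $q_i$. From any $i\in I\cup\{*\}$, action $\sigma$ leads to a final state $(i,\sigma)$, called a *leaf*.

### 2.2 The Statistical Cost of Straightforwardness

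**Theorem 1.** *There is an absolute constant $C_0$ with the following property. If $N\ge2$ and $C_0(\ln N+\lambda^{-2})\le k\le N$, then there is a fork with $3k+7$ states on which every straightforward mechanism has consensus regret at least $\frac1{33}\sqrt{k/N}$.*

The mechanism may depend on the fork and on $\alpha$.

To see why the theorem holds, let $k$ states of the fork be rare. Straightforwardness forces the influences of almost all humans to add up. A small group of humans visits only a few rare states. It can improve the robot's behavior there only by sending the robot down the $+$ branch out of proportion to the group's size. Not every group can have that much influence. So the robot must either neglect the rare states or keep some probability on the $+$ branch even when nobody wants it.

### 2.3 Hardness of Pooling without the Dynamics

Behavior cloning does not use $P$. Neither does a method that estimates $P$ from the demonstrations. The next theorem applies to all such methods.

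**Theorem 2.** *For every $\alpha\in(0,1)$ and $\gamma>0$ there is a $k$ such that the following holds for every $N$. Consider forks with $I=\{1,\dots,k\}$. Suppose one mechanism is straightforward for every $q$ in some neighborhood of the uniform vector $\bar q$. Then at $\bar q$ its regret is at least $\frac12-\gamma$ on average over a family of rewards, on each of which the uniformly random policy has regret exactly $\frac12$.*

Here additivity makes the robot's expected behavior a polynomial in $q$ whose degree does not grow with $N$. Such a robot cannot respond to what humans do in rarely visited states. Both theorems are proved in Appendix A.

## 3 Mechanism Design with Known Dynamics

### 3.1 Letting Demonstrations Steer Probability Mass

We now construct mechanisms under which each human's expected influence does not depend on what the others do.

The vectors $d^\pi$ form a polytope, and each of them is realized by a Markov policy. Let the *default policy* $\pi_0$ be a Markov policy maximizing $\sum_x\ln d^\pi(x)$, and write $\mu=d^{\pi_0}$. Then $\mu>0$, and first-order optimality gives
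$$\sum_x \frac{d^\pi(x)}{\mu(x)}\le n\qquad\text{for every policy }\pi. \tag{1}$$

Let $x_{h,t}$ and $a_{h,t}$ be the node and action of human $h$ at time $t$. Let $p_{h,t}$ be the law of $x_{h,t}$ given $h$'s previous state and action, with $p_{h,1}=\mu_0$. The robot can compute it because it knows $P$.

The robot gives each step of each demonstration a weight $W_{h,t}\ge0$. That much of its own probability mass at $x_{h,t}$ copies the action $a_{h,t}$, and the remaining mass follows $\pi_0$. Formally, start from $m=\mu_0$ at time 1 and set
$$
\begin{aligned}
r(x)&=m(x)-\textstyle\sum_h W_{h,t}\,\mathbf 1[x_{h,t}=x],\\
\varphi(x,a)&=r(x)\,\pi_0(a\mid x)+\textstyle\sum_h W_{h,t}\,\mathbf 1[x_{h,t}=x,\ a_{h,t}=a],\\
m(x')&=\textstyle\sum_{x,a}\varphi(x,a)\,P(x'\mid x,a),
\end{aligned}\tag{2}
$$
for nodes $x$ at time $t$ and $x'$ at time $t+1$. The robot plays $\hat\pi(a\mid x)=\varphi(x,a)/m(x)$, and plays arbitrarily where $m(x)=0$.

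The weights must have two properties, for a constant $w\in(0,1/N]$ and numbers $\kappa(x)\in[0,1]$ fixed in advance:

- **Feasibility.** $r(x)\ge0$ at every node, for every possible dataset.
- **Unbiasedness.** $\mathbb E[W_{h,t}\mid\xi^h]=w\prod_{u\le t}\kappa(x_{h,u})$, whatever policies the humans use.

Constant weights are unbiased but can be infeasible, since too many humans may land on the same node by chance. Simply scaling their weights down would make each human's influence depend on the others' policies.

**Example 3 (Seating rule).** Let $\epsilon=\sqrt{3Tn/N}$ and assume $\epsilon<1$. Set
$$w=\frac{1-\epsilon}{N},\qquad B(x)=\frac{\epsilon\,\mu(x)}{Tw},\qquad \kappa(x)=\Big(1-\frac3{B(x)}\Big)_+ .$$
All humans start *active*. In round $t=1,\dots,T-1$, the robot does the following at each node $x$ of time $t$:

1. Let $\nu=\sum_h p_{h,t}(x)$, summed over the humans active at the start of the round. Provide $c=\lfloor\nu+B(x)\rfloor$ seats.
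2. Seat the active humans with $x_{h,t}=x$. If there are more than $c$, seat $c$ of them uniformly at random.
3. Let $\sigma_h$ be the probability that $h$ is seated, given the past and $x_{h,t}=x$. Keep each seated $h$ active with probability $\kappa(x)/\sigma_h$. Everyone else at $x$ becomes inactive for good.

Set $W_{h,t}=w$ if $h$ is active after round $t$, and $W_{h,t}=0$ otherwise. We show in Appendix B that $\sigma_h\ge\kappa(x)$, so step 3 is well defined.

This rule treats the humans symmetrically. Given $\pi_0$, it needs polynomially many arithmetic operations, because $\sigma_h$ is an expectation over a sum of independent Bernoulli variables. Appendix B also gives a second rule, which is better for long horizons.

### 3.2 Optimal Straightforward Learning

**Theorem 3.** *Let the world model be known, and let*
$$\delta=4\sqrt{\frac{n\,\min\{T,\ \ln(enN)\}}{N}}\ \le\ 4T\sqrt{\frac{|S|}{N}} .$$
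*There is a mechanism, independent of $\alpha$, that is straightforward for every $\alpha\in(0,1)$ and has the following properties:*

1. *Its consensus regret is at most $\delta$.*
2. *For all policies $\pi_1,\dots,\pi_N$ and every reward $R$,*
$$\Big|\mathbb E\,V^{\hat\pi}(R)-\frac1N\sum_hV^{\pi_h}(R)\Big|\le\delta .$$
3. *Every dominant policy of $h$ is within $2\delta/(\lambda N)$ of optimal for $R_h$.*

Part 2 covers humans who disagree. From one trajectory per person, the robot matches, up to $\delta$, a random dictatorship that knows everyone's entire policy.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and $T_0\ge3$. Over known world models with at most $s$ states and horizon at most $T_0$, the best worst-case consensus regret of straightforward mechanisms is $\Theta(\sqrt{s/N})$. This holds for $N\ge2$ and $C_\alpha\ln N\le s\le N$, where $C_\alpha$ depends only on $\alpha$.*

This follows from Theorem 3 and from Theorem 1 with $k=\lfloor(s-7)/3\rfloor$.

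### 3.3 Exactly Honest Demonstrations

The small dishonesty in Theorem 3 arises because the robot sometimes stops following a human, mostly at nodes that are hard to reach. It can be removed when $N$ is large enough for the given world model.

**Theorem 4.** *Let the world model be known, and suppose that*
$$\epsilon=\frac{\sqrt{T\ln(nN)/(2N)}+T/N}{\min_x\mu(x)}<1 .$$
*There is a mechanism under which, for every $\alpha\in(0,1)$, the dominant policies of $h$ are exactly the optimal policies for $R_h$. Its consensus regret is at most $\epsilon+1/N$.*

## 4 Conclusion and Future Work

A robot that knows the dynamics can pool single demonstrations from many strategic humans without giving any of them a reason to consider the others' policies. In the range of Corollary 1, the price is a rate of $\sqrt{|S|/N}$ in place of $|S|/N$. Theorem 2 shows that this exact incentive guarantee cannot in general be made robust to errors in the model.

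Our lower bounds concern one trajectory per human, with no side messages. We have not determined how the rate changes when these restrictions are relaxed, or the optimal dependence on the horizon for a given number of states. It also remains open whether a simulator can replace knowledge of $P$.

## Appendix A: Proofs of the Impossibility Results

### A.1 Straightforward Mechanisms on a Fork

Identify a trajectory with its leaf, and a policy with its distribution over leaves. These distributions form the polytope
$$K=\big\{\rho\ge0:\ \rho(i,+)+\rho(i,-)=q_i\big(1-\rho(*,+)-\rho(*,-)\big)\text{ for all }i\in I\big\},$$
whose vertices are the deterministic policies. Let $E=\operatorname{span}(K-K)$.

We use only rewards that are supported on the leaves. Up to a positive factor, every linear functional on $E$ is the restriction of such a reward. So we may speak of dominant strategies for an arbitrary functional.

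Let $F(l_1,\dots,l_N)\in K$ be the robot's leaf distribution after it sees the leaves $l_1,\dots,l_N$, averaged over the mechanism's randomness. Let $f(\rho_1,\dots,\rho_N)$ be the expectation of $F$ under independent $l_h\sim\rho_h$. Then $f$ is affine in each argument, and human $h$ maximizes $R_h(\lambda\rho_h+f)$.

The dominant strategies for a given reward form an intersection of faces of $K$, hence a face. Since $f$ is affine in each argument, the regret at a given reward is smallest at some profile of dominant *vertices*. It suffices to consider such profiles.

Let $o$ be the uniformly random policy, so $o(*,\pm)=1/4$ and $o(i,\pm)=q_i/4$. Give $E$ the inner product $\langle u,u'\rangle=\sum_l u(l)u'(l)/o(l)$. Every $\rho\in K$ satisfies $\rho\le4o$, so
$$\|\rho-o\|^2=\sum_l\frac{\rho(l)^2}{o(l)}-1\le3. \tag{3}$$
Let $J_h(\rho_{-h}):E\to E$ be the linear part of $\rho_h\mapsto f(\rho_h,\rho_{-h})$. Write $J_h=J_h(o,\dots,o)$, and let $\|J_h\|$ be its Hilbert–Schmidt norm. Call $h$ *regular* if $\lambda\,\mathrm{Id}+J_h$ is invertible.

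**Lemma 1.** *We have $\sum_h\|J_h\|^2\le3$. If $\|J_h\|\le\lambda/10$, then $h$ is regular, and every dominant strategy of $h$ is within $1/5$ of optimal for $R_h$.*

*Proof.* Draw all $l_h$ independently from $o$. For $u\in E$ we have $J_hu=\mathbb E[(F-o)\,u(l_h)/o(l_h)]$. Let $h$ range over the humans and $u$ over an orthonormal basis of $E$. The random variables $u(l_h)/o(l_h)$ are then centered and orthonormal. Bessel's inequality and (3) give $\sum_h\|J_h\|^2\le\mathbb E\|F-o\|^2\le3$.

Now let $\|J_h\|\le\lambda/10$. Regularity is immediate. Vectors $u\in E$ have coordinate sum zero, so $|R_h(u)|\le\frac12\sum_l|u(l)|\le\frac12\|u\|$. Let $\rho$ be dominant and $\rho'$ optimal. Comparing them against opponents who all play $o$ gives
$$\lambda R_h(\rho'-\rho)\le R_h\big(J_h(\rho-\rho')\big)\le\tfrac12\cdot\tfrac\lambda{10}\cdot2\sqrt3<\tfrac\lambda5 .\qquad\blacksquare$$

Say that a human *uses* a vertex if it is dominant for that human for some nonzero functional on $E$.

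**Lemma 2.** *Let the mechanism be straightforward and let $h$ be regular. Then $h$ uses every vertex. Moreover, $J_h(\rho_{-h})$ does not change when a human $j\ne h$ switches between two vertices that $j$ uses, while the remaining strategies are fixed arbitrarily.*

*Proof.* Write $Q(\rho_{-h})=\lambda\,\mathrm{Id}+J_h(\rho_{-h})$ and $Q_0=Q(o,\dots,o)$. Fix $\rho_{-h}$, and define a linear map on functionals by $\Lambda\phi=\phi\circ Q_0^{-1}\circ Q(\rho_{-h})$. A dominant strategy of $h$ for $\phi\circ Q_0^{-1}$ maximizes both $\phi$ and $\Lambda\phi$ over $K$.

Suppose a vertex $v$ is the only maximizer of $\phi$. Then $v$ is that dominant strategy, which proves the first claim, and $v$ maximizes $\Lambda\phi$. Such $\phi$ are dense in the normal cone of $v$. By continuity, for any $\phi$, every vertex maximizing $\phi$ maximizes $\Lambda\phi$. By convexity the same holds for every point of $K$.

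Let $e_l$ be the coordinate functional of leaf $l$. Changing the uniform policy at one state gives a point of $K$ whose only zero coordinate is $l$. The functionals maximized at that point are the nonnegative multiples of $-e_l$. Hence each $e_l$ is an eigenvector of $\Lambda$.

For each $i\in I$ we have, on $E$,
$$e_{(i,+)}+e_{(i,-)}+q_i\,e_{(*,+)}+q_i\,e_{(*,-)}=0 .$$
Up to scale, this is the only linear relation among these four functionals. Applying $\Lambda$ shows that their eigenvalues coincide. All these relations share $e_{(*,+)}$, and the $e_l$ span the dual of $E$. So $\Lambda$ is a scalar, that is,
$$Q(\rho_{-h})=c(\rho_{-h})\,Q_0 .$$

Now fix the strategies of everyone except $h$ and $j$, and view $c$ as a function of $j$'s strategy. Suppose $v$ and $v'$ are both dominant for $j$ for the same functional $R\ne0$. They give $j$ the same payoff for every $\rho_h$. Taking the linear part in $\rho_h$ gives $(c(v)-c(v'))\,R\circ Q_0=0$, so $c(v)=c(v')$.

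The sets $\{R\ne0: v\text{ is dominant for }j\}$, one for each vertex $v$, form a finite, relatively closed cover of the nonzero functionals. That space is connected because $\dim E\ge3$. So $c$ is constant on the vertices that $j$ uses. $\blacksquare$

### A.2 Proof of Theorem 1

Take $I=\{0,1,\dots,k\}$ with $q_1=\dots=q_k=1/(4\sqrt{kN})$ and $q_0=1-kq_1\ge3/4$. Let $R_*$ be the indicator of the leaves $(*,\pm)$. For $\theta\in\{\pm1\}^k$, let $R_\theta$ be the indicator of the leaves $(0,+)$ and $(i,\theta_i)$, $1\le i\le k$. Each of these rewards has optimal value 1.

Let $v^*$ and $v^\theta$ be profiles of dominant vertices for these rewards, each with regret at most $\varepsilon$. Write $f^*=f(v^*)$ and $f^\theta=f(v^\theta)$. Define the linear functionals
$$\beta(\rho)=\sum_{i\in I}\big(\rho(i,+)+\rho(i,-)\big),\qquad z_\theta(\rho)=\frac1{kq_1}\sum_{i=1}^k\theta_i\big(\rho(i,+)-\rho(i,-)\big).$$
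On $K$ we have $R_*=1-\beta$ and $R_\theta\le1-\frac{kq_1}2(1-z_\theta)$. Therefore
$$\beta(f^*)\le\varepsilon,\qquad z_\theta(f^\theta)\ge1-8\varepsilon\sqrt{N/k}. \tag{4}$$

**Splitting the humans into groups.** Call $h$ *heavy* if $\|J_h\|>\lambda/10$, and *light* otherwise. By Lemma 1 there are at most $300/\lambda^2$ heavy humans. Put them in one group. Split the light humans into as few groups as possible of size at most $1/(64q_1)=\sqrt{kN}/16$. For large $C_0$ we have $k\ge16$, so the total number of groups is $g\le34\sqrt{N/k}$.

For a group $C$, let $f_C^\theta$ be the value of $f$ when $C$ plays $v^\theta$ and everyone else plays $v^*$. All vertices involved are used by the humans who play them. Move from $v^*$ to $v^\theta$ by switching the heavy group first and then the light humans one at a time. By Lemma 2, the effect of a light human's switch does not depend on who has already switched. Hence
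$$\sum_Cf_C^\theta=f^\theta+(g-1)f^*. \tag{5}$$

**One group reveals little.** Let $\theta$ be uniformly random. For fixed $\rho\in K$ we have $|\rho(i,+)-\rho(i,-)|\le q_1\beta(\rho)$ for $1\le i\le k$. Hoeffding's inequality gives
$$\Pr\big[z_\theta(\rho)>\beta(\rho)/4\big]\le e^{-k/32}. \tag{6}$$

Draw in advance the state $\omega_h\sim q$ that each human would reach after playing $+$. Given $\omega$, let $M$ be the number of different datasets that the profile defining $f_C^\theta$ produces as $\theta$ varies. We claim that $\mathbb EM\le e^{k/64}$.

- For the heavy group, $M\le4^{300/\lambda^2}\le e^{k/64}$ when $C_0$ is large.
- A vertex that cannot reach $(0,+)$ has value at most $1/4$ under $R_\theta$. By Lemma 1, each member of a light group therefore plays $+$ initially and $+$ at state 0. Only members with $\omega_h\ne0$ have a leaf that depends on $\theta$, and each of them has two possible leaves. So $\mathbb EM\le(1+kq_1)^{|C|}\le e^{k/64}$.

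Given $\omega$, apply (6) to each of the at most $M$ possible values of $F$. A union bound and $z_\theta\le1$ give
$$\mathbb E_\theta\,z_\theta(f_C^\theta)\le\tfrac14\,\mathbb E_\theta\,\beta(f_C^\theta)+e^{-k/64}. \tag{7}$$

**Summing over the groups.** Since $f^*$ does not depend on $\theta$, we have $\mathbb E_\theta z_\theta(f^*)=0$. Sum (7) over $C$ and use (4), (5) and $\beta(f^\theta)\le1$:
$$1-8\varepsilon\sqrt{N/k}\ \le\ \tfrac14(1+g\varepsilon)+ge^{-k/64}.$$
For large $C_0$ the last term is at most $1/4$. Thus $\frac12\le(8+8.5)\,\varepsilon\sqrt{N/k}$, which gives $\varepsilon\ge\frac1{33}\sqrt{k/N}$. $\blacksquare$

### A.3 Proof of Theorem 2

Choose $\eta\in(0,\lambda/10]$ with $9\eta^2/\lambda^4\le\gamma/2$, and let $b=1+\lfloor3/\eta^2\rfloor$. Choose an integer $m\ge2$ with $4b^2/m+\sqrt{3b/m}\le\gamma$, and let $k=m^2$. None of these depends on $N$.

Let $\mathcal H$ be the set of humans with $\|J_h\|>\eta$ at $\bar q$, and call the others *light*. By Lemma 1, $|\mathcal H|\le b-1$.

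**The robot's behavior has low degree.** In the coordinates $\rho(i,\sigma)/q_i$ and $\rho(*,\sigma)$, the point representing a policy does not depend on $q$, and $f$ is polynomial in $q$. So the light humans remain regular in a neighborhood of $\bar q$.

For the robot's policy put $\zeta_i=(\rho(i,+)-\rho(i,-))/q_i\in[-1,1]$, which does not depend on $q$. For a profile $\pi$ of deterministic policies, let $Z_i(q;\pi)$ be the expectation of $\zeta_i$ when the demonstrations are generated under $q$. This is a polynomial in $q$, and it is bounded by 1 in absolute value on the whole closed simplex.

Let $\pi^C$ be the profile in which the members of $C$ follow $\pi$ and everyone else goes to $(*,+)$. Then $Z_i(\cdot\,;\pi^C)$ has degree at most $|C|$. For $q$ near $\bar q$, Lemma 2 gives
$$Z_i(q;\pi)=Z_i(q;\pi^{\mathcal H})+\sum_{h\notin\mathcal H}\Big(Z_i(q;\pi^{\mathcal H\cup\{h\}})-Z_i(q;\pi^{\mathcal H})\Big).$$
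This polynomial identity extends to the whole simplex. So $Z_i(\cdot\,;\pi)$ has degree at most $b$ there.

Split $I$ into $m$ blocks of size $m$. Suppose $\pi$ and $\pi'$ differ only in actions at the states of one block $I'$. Let $q^t$ spread mass $t$ uniformly over $I'$ and mass $1-t$ uniformly over the rest, so that $\bar q=q^{1/m}$. The polynomial $t\mapsto Z_i(q^t;\pi)-Z_i(q^t;\pi')$ vanishes at 0 and is bounded by 2 on $[0,1]$. Markov's polynomial inequality states that $\max_{[0,1]}|p'|\le2b^2\max_{[0,1]}|p|$ for every polynomial $p$ of degree at most $b$. Hence
$$|Z_i(\bar q;\pi)-Z_i(\bar q;\pi')|\le4b^2/m. \tag{8}$$

**Light humans are usually all honest.** From now on $q=\bar q$. Let $R_\theta$ equal 1 on the leaves $(i,\theta_i)$, 0 on the leaves $(i,-\theta_i)$, and $\frac12$ on $(*,\pm)$. Its optimal value is 1, and the uniform policy gets $\frac12$. Under a profile $\pi$ the robot gets
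$$\frac12+\frac1{2k}\sum_i\theta_iZ_i(\bar q;\pi). \tag{9}$$

Let $\theta$ be uniformly random, and let $v^\theta$ be a profile of dominant vertices for $R_\theta$. By Lemma 1, every light human plays $+$ initially.

The vectors $u_i=(\mathbf 1_{(i,+)}-\mathbf 1_{(i,-)})/\sqrt{8k}$ are orthonormal in $E$, and $R_\theta=(8k)^{-1/2}\sum_i\theta_i\langle\cdot,u_i\rangle$ on $E$. Suppose a light human $h$ plays $-\theta_j$ at state $j$. Against opponents who play $o$, correcting that action changes $h$'s payoff by a positive multiple of $\lambda+\theta_j\sum_i\theta_i\langle J_hu_j,u_i\rangle$. Dominance therefore forces
$$\Big|\sum_i\theta_i\langle J_hu_j,u_i\rangle\Big|\ge\lambda .$$
This sum has fourth moment at most $3\|J_hu_j\|^4$, so the event has probability at most $3\|J_hu_j\|^4/\lambda^4$. Over all light $h$ and all $j$, these probabilities add up to at most $9\eta^2/\lambda^4\le\gamma/2$, by Lemma 1.

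Let $\pi^\theta$ be the profile in which $\mathcal H$ plays $v^\theta$ and the light humans play the optimal policy for $R_\theta$. We have shown that $v^\theta=\pi^\theta$ with probability at least $1-\gamma/2$.

**The robot learns little.** Fix a block $I'$. Obtain $\pi'$ from $\pi^\theta$ by making the light humans play $+$ throughout $I'$. Draw $\omega$ as in A.2, and condition on $\omega$ and on the coordinates of $\theta$ outside $I'$. The dataset under $\pi'$ then takes at most $4^b$ values as the remaining coordinates vary.

For any $M$ vectors in $[-1,1]^m$, the expected maximum of their inner products with a uniform sign vector is at most $\sqrt{2m\ln M}$. Hence
$$\mathbb E_\theta\,\frac1m\sum_{i\in I'}\theta_iZ_i(\bar q;\pi')\le\sqrt{3b/m}.$$
Apply (8) and average over the blocks:
$$\mathbb E_\theta\,\frac1k\sum_i\theta_iZ_i(\bar q;\pi^\theta)\le\frac{4b^2}m+\sqrt{\frac{3b}m}\le\gamma .$$
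By (9), the robot's average value is at most $\frac12+\frac\gamma2$ under $\pi^\theta$. It is therefore at most $\frac12+\gamma$ under $v^\theta$. $\blacksquare$

## Appendix B: Analysis of the Mechanisms

### B.1 From Weights to Incentives

**Lemma 3.** *Suppose the weights are feasible and unbiased, and let $\ell=\max_\pi\sum_xd^\pi(x)(1-\kappa(x))$. Then mechanism (2) is straightforward for every $\alpha\in(0,1)$. It satisfies parts 1–3 of Theorem 3 with $1-Nw+\ell$ in place of $\delta$. If $\kappa\equiv1$, the dominant policies are exactly the optimal ones.*

*Proof.* By feasibility, $\varphi(x,a)$ is the probability that $\hat\pi$ visits $x$ and plays $a$. Fix a reward, and let $\mathrm{Adv}$ be the advantage function of $\pi_0$. The performance difference identity (Kakade and Langford, 2002) states that
$$V^\pi-V^{\pi_0}=\mathbb E_\pi\sum_{t<T}\mathrm{Adv}(x_t,a_t)$$
for every policy $\pi$. Since $\sum_a\pi_0(a\mid x)\mathrm{Adv}(x,a)=0$, we get
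$$V^{\hat\pi}-V^{\pi_0}=\sum_{h,t}W_{h,t}\,\mathrm{Adv}(x_{h,t},a_{h,t}).$$

Given a policy $\pi$, let $\tilde\pi$ follow $\pi$, except that on reaching each node $x$ it switches permanently to $\pi_0$ with probability $1-\kappa(x)$. The same identity gives
$$V^{\tilde\pi}-V^{\pi_0}=\mathbb E_\pi\sum_{t<T}\Big(\prod_{u\le t}\kappa(x_u)\Big)\mathrm{Adv}(x_t,a_t).$$
Unbiasedness now yields
$$\mathbb E\,V^{\hat\pi}=(1-Nw)V^{\pi_0}+w\sum_hV^{\tilde\pi_h}. \tag{10}$$
A switch happens with probability at most $\ell$, so $|V^{\tilde\pi}-V^\pi|\le\ell$. This proves part 2.

By (10), $U_h/(1-\alpha)$ equals $\lambda V^{\pi_h}+wV^{\tilde\pi_h}$ plus terms that do not involve $\pi_h$. This expression is linear in the law of $\xi^h$, and those laws form a polytope. So it has a maximizer, and its maximizers are exactly the dominant policies. If $\kappa\equiv1$, then $\tilde\pi=\pi$ and these are the optimal policies.

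Let $\pi$ be dominant and $\pi^*$ optimal. Then
$$0\le\lambda\,(V^{\pi^*}-V^\pi)\le w\,(V^{\tilde\pi}-V^{\tilde\pi^*})\le2w\ell .$$
This proves part 3. It also gives $V^{\tilde\pi}\ge V^{\tilde\pi^*}\ge V^{\pi^*}-\ell$, which together with (10) proves part 1. $\blacksquare$

### B.2 Proof of Theorem 3

If $\delta\ge1$, always playing $\pi_0$ suffices. Otherwise we use the seating rule when $T\le\ln(enN)$, and the sequential rule below when $T>\ln(enN)$. In either case the rule's parameter $\epsilon$ is less than 1.

#### The seating rule

*Step 3 is well defined.* We need $\sigma_h\ge\kappa(x)$, so we may assume $B=B(x)>3$. Condition on the past and on $x_{h,t}=x$. The number of active arrivals is $Y=1+Y'$, where $Y'$ is a sum of independent Bernoulli variables with known parameters. Its mean and variance are at most $\nu$. Since $c>\nu+B-1$,
$$Y-c\le(Y'-\mathbb EY')+2-B\le(Y'-\mathbb EY')-B/3 .$$
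Using $(z-a)_+\le z^2/(4a)$ for $a>0$, we obtain
$$1-\sigma_h=\mathbb E\,\frac{(Y-c)_+}{Y}\le\frac1{c+1}\cdot\frac{3\nu}{4B}\le\frac3{4B}\le1-\kappa(x).$$

*Unbiasedness.* Condition on all of $\xi^h$, on the other trajectories up to their actions at time $t-1$, and on the robot's earlier random choices. The other humans' nodes at time $t$ are still independent, with laws $p_{j,t}$. So an active $h$ stays active in round $t$ with probability exactly $\kappa(x_{h,t})$.

*Feasibility.* We show by induction that $r(x)\ge\epsilon(1-t/T)\mu(x)$ at time $t$. The mass arriving at $x$ satisfies
$$m(x)\ge\epsilon\Big(1-\frac{t-1}T\Big)\mu(x)+w\nu .$$
For $t=1$ this is an equality. For $t>1$ it follows from (2) and the induction hypothesis. The weights at $x$ total at most $wc\le w\nu+\epsilon\mu(x)/T$, which completes the induction.

*Error.* We have $1-\kappa(x)\le3T/(N\epsilon\mu(x))$. By (1), $\ell\le3Tn/(N\epsilon)=\epsilon$. So $1-Nw+\ell\le2\epsilon\le4\sqrt{Tn/N}$, and Lemma 3 applies.

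#### The sequential rule

Set
$$L=\ln(nN),\qquad\epsilon=\sqrt{\frac{n(L+1)}N},\qquad\tau=\frac\epsilon n,\qquad\kappa(x)=\frac{\mu(x)}{\mu(x)+\tau}.$$
The robot reads the trajectories in the order $h=1,\dots,N$, one node at a time. It maintains a number $Z\in[0,1]$, defined below. Let $Z_h$ be its value just before trajectory $h$ is read. The weights are
$$W_{h,0}=(1-\epsilon)Z_h/N,\qquad W_{h,t}=\kappa(x_{h,t})\,W_{h,t-1}.$$

Let $G(x,y)$ be the probability that $\pi_0$, started at node $x$, visits node $y$. Then $G(y,y)=1$ and $\mu(x)G(x,y)\le\mu(y)$. For each node $y$ the robot keeps a *deficit* $D(y)$, initially 0. Reading $x_{h,t}$ adds to it the amount
$$W_{h,t-1}\Big(\kappa(x_{h,t})\,G(x_{h,t},y)-\sum_xp_{h,t}(x)\,G(x,y)\Big). \tag{11}$$
Unrolling (2) shows that, once all trajectories are read,
$$r(y)=\Big(1-\sum_hW_{h,0}\Big)\mu(y)-D(y)\ \ge\ \epsilon\mu(y)-D(y). \tag{12}$$

*A supermartingale.* Let
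$$\Phi=\sum_y\exp\Big(\frac{N\tau D(y)}{\mu(y)}-L\Big),$$
which starts at $1/N$. Fix a step and a node $y$, and put $g(x)=N\tau W_{h,t-1}G(x,y)/\mu(y)$. Then $0\le g(x)\le\tau/\mu(x)$, so $\kappa g\le g/(1+g)\le\ln(1+g)$. With expectations over $x\sim p_{h,t}$,
$$\mathbb E\,e^{\kappa g-\mathbb Eg}\le(1+\mathbb Eg)\,e^{-\mathbb Eg}\le1 .$$
Thus the next value $\Phi'$ satisfies $\mathbb E\Phi'\le\Phi$.

*Definition of $Z$.* Start with $Z=1-1/N$. If $Z=0$, it stays 0. Otherwise update it at each step by
$$Z'=Z\cdot\frac{(1-\Phi')_+}{\mathbb E(1-\Phi')_+},$$
where the expectation is over the known law $p_{h,t}$. We claim that $Z\le(1-\Phi)_+$ throughout. This holds initially. If it holds before a step and $Z>0$, the denominator is at least $1-\Phi\ge Z>0$. So the update is well defined, and the claim holds after the step.

*Unbiasedness.* By construction, $Z$ is a martingale whatever policies the humans use. So $Z_h$ has mean $1-1/N$. It depends only on earlier trajectories, so it is independent of $\xi^h$. The weights are therefore unbiased with $w=(1-\epsilon)(1-1/N)/N$.

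*Feasibility.* Let $h$ be the last human with $Z_h>0$. Just before $\xi^h$ is read we have $\Phi<1$, so $N\tau D(y)/\mu(y)<L$ for every $y$. By (11), reading $\xi^h$ raises this quantity by at most
$$\sum_tNW_{h,t-1}\,\frac{\kappa(x_{h,t})\,\tau}{\mu(x_{h,t})}=N\sum_t(W_{h,t-1}-W_{h,t})\le1 .$$
Later humans have zero weight. So at the end $D(y)\le(L+1)\mu(y)/(N\tau)=\epsilon\mu(y)$, and (12) gives $r(y)\ge0$.

*Error.* We have $1-\kappa(x)\le\tau/\mu(x)$. By (1), $\ell\le n\tau=\epsilon$. So $1-Nw+\ell\le2\epsilon+1/N\le4\sqrt{n\ln(enN)/N}$, and Lemma 3 applies. $\blacksquare$

### B.3 Proof of Theorem 4

Use the sequential rule with $\kappa\equiv1$ and with $\epsilon$ as in the theorem. After $j$ steps, use the potential
$$\Phi=\sum_y\exp\Big(aD(y)-\frac{ja^2}{8N^2}-L\Big),\qquad a=\sqrt{8NL/T}.$$
Each increment (11) is now conditionally centered and lies in an interval of length at most $1/N$. By Hoeffding's lemma, $\Phi$ is again a supermartingale starting at $1/N$. The definition of $Z$ and the proof of unbiasedness are unchanged.

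Since $j\le NT$, the inequality $\Phi<1$ implies
$$D(y)<\frac La+\frac{Ta}{8N}=\sqrt{\frac{TL}{2N}} .$$
The last human with positive weight adds at most $T/N$. So $D(y)\le\epsilon\mu(y)$ at the end, and (12) gives feasibility. Lemma 3 applies with $\ell=0$ and $1-Nw\le\epsilon+1/N$. $\blacksquare$
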